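# The Delay Cost of Opportunistic Scheduling in Coded Caching with Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server delivers distinct files to $K$ users over a block-fading Gaussian broadcast channel with independent gains $h_k$. Each user caches a fraction $m$ of the library in uncoded form. Serving all groups of users in turn gives user $k$ the rate $\frac{m}{1-m}\mathbb E\log(1+h_k)$ and completes every request within one block. We show that a scheduler must wait exponentially long in $K$ to do better. Here a scheduler is any policy whose codewords are each decoded from a single block. It may use arbitrary joint cache-channel codes and may know all future gains.

For identically distributed, non-constant gains, raising every rate by a small fixed $\varepsilon$ takes delay $\exp(\Theta(\varepsilon^2K))$. For on-off fading we find the exponent exactly, both for unequal users under decentralized placement and for identical users under arbitrary uncoded placement. For asymmetric Rayleigh fading with means in a fixed positive range, the non-opportunistic rule is asymptotically optimal for every $\alpha$-fair utility among all schedulers with subexponential delay. Finally, on an on-off channel with states known in advance, a linear code across $\mathrm{polylog}(K)$ blocks gains $1/\mathrm{polylog}(K)$ in rate. The same gain costs any scheduler a delay of $\exp(K/\mathrm{polylog}(K))$.

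## I. Introduction

Coded caching [2], [3] lets one transmission serve a constant fraction of the users, so that the rate per user stays positive as the system grows. A fading channel offers a second gain, multiuser diversity, which comes from serving users when their channels are strong. Combes, Ghorbel, Kobayashi and Yang [1], following [4], [5], asked how to collect both gains while remaining fair to users with unequal statistics. Their policies select one group per block and complete its requests at the rate of its weakest member. Their many-user analysis leads to a threshold rule, whose limiting rates for Rayleigh fading with means $\gamma_k$ are
$$\frac{m}{1-m}\log(1+c)\,e^{-c/\gamma_k}.\tag{1}$$

Higher rates become possible when requests may wait. Destounis et al. [6] keep a queue for every subset of users. Saeedi Bidokhti et al. [7] serve the strongest users of each block, each at its own channel capacity, by means of Tuncel's coding scheme [8] (see also [9]). Both [6] and [7] fix $K$ and let time grow, and the latency measure of [7] is normalized by the time horizon. Converse bounds are known for the shared link [10], [11], for static degraded channels [12], [13], and for fading unknown to the transmitter [14]. To our knowledge, none of these works determines how long a request must wait before multiuser diversity improves the rate per user.

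This paper answers that question for schedulers with uncoded placement. There are four results.

1. **Exponential delay is necessary and sufficient.** For identical users with non-constant gains, a small fixed gain $\varepsilon$ over non-opportunistic delivery costs delay $\exp(\Theta(\varepsilon^2K))$ (Corollary 1).
2. **The exponent is a mutual information.** We determine it exactly for on-off fading in the two settings named in the abstract. For identical Rayleigh users under decentralized placement, the full diversity gain has exponent exactly $KH(m)$ (Theorem 3).
3. **Fair scheduling has one solution for all $\alpha$.** In the model of [1], at any subexponential delay, a single rule that does no user selection is asymptotically optimal for every finite $\alpha$. It remains so against codewords spanning a bounded number of blocks, and against all codes of length $o(\log K)$ blocks (Corollary 2).
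4. **Coding across blocks can be much faster than scheduling.** We show this for a gain of order $(\log K)^{-5/2}$ on an on-off channel, using ideas from secret sharing (Theorem 4).

The reason for the delay is as follows. A piece of data is sent most efficiently to the group formed by its requester and the users who cache it. That group is fixed at placement and contains about $mK$ users. The scheduler must wait until the whole group is stronger than usual, which is a large deviation. The main work is to show that no code within a block avoids this wait.

Sections II and III give the model and the class of policies. Section IV treats achievability, Section V the converse bounds, and Section VI coding across blocks. Section VII gives examples.

Logarithms are natural. We write $[K]=\{1,\dots,K\}$ and $C(x)=\log(1+x)$. The binary entropy and divergence are $H(\cdot)$ and $d(\cdot\|\cdot)$.

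## II. System Model

Time is divided into blocks of $n$ channel uses. In block $t$, user $k$ receives
$$\boldsymbol y_k(t)=\sqrt{h_k(t)}\,\boldsymbol x(t)+\boldsymbol w_k(t),$$
with unit input power and unit complex Gaussian noise. The gains are independent over $k$ and $t$, and the law of $h_k(t)$ depends only on $k$. As in [1], we let $n\to\infty$ first. Amounts of data are measured in units of $n$ nats.

We fix $m\in(0,1)$ and assume $\mathbb Eh_k\le\bar\gamma$. The inequality $C(x)^2\le x$ and Markov's inequality give
$$\mathbb E\,C(h_k)^2\le\bar\gamma,\qquad \int_0^\infty\frac{\sqrt{\mathbb P(h_k>x)}}{1+x}\,dx\le\pi\sqrt{\bar\gamma}.\tag{2}$$

An *uncoded placement* is a probability law $p$ on the subsets of $[K]$ with $\sum_{T\ni k}p(T)\le m$ for each $k$. A fraction $p(T)$ of every file is stored by exactly the users in $T$. The law $p$ may depend on the fading statistics but not on the realized gains. The *decentralized* placement [3] is
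$$p_m(T)=m^{|T|}(1-m)^{K-|T|}.$$

A request of size $a$ consists of one subfile of size $a\,p(T)$ for each $T$. Different requests concern independent uniform data. If user $k$ requests data cached by exactly $T\not\ni k$, we call $J=T\cup\{k\}$ the *label* of that data.

Each member of $J$ caches all data with label $J$ except its own. Index a random Gaussian codebook jointly by one piece of such data for each member. Each member then searches only over its own piece. A fraction $\tau$ of block $t$ therefore delivers
$$\tau\,C(h_k(t))\quad\text{to every }k\in J\text{ simultaneously}\tag{3}$$
(see [8], [7]). This gives our baseline, the decentralized version of the non-opportunistic design in [7].

**Proposition 1.** *Under decentralized placement, the long-term rates*
$$\rho_k=\frac{m}{1-m}\,\mathbb E\,C(h_k),\qquad k\in[K],$$
*are achievable with every request completed within one block.*

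*Proof.* Give each label $J$ the fraction $p_m(J)$ of every block. For $k\in J$ we have $p_m(J)=\frac m{1-m}p_m(J\setminus\{k\})$. By (3), user $k$ receives a complete request of size $\frac m{1-m}C(h_k(t))$. $\square$

By Markov's inequality, $\rho_k$ is at least the rate (1) for every threshold $c$.

## III. Problem Formulation

### A. Codewords and policies

A *codeword* occupies fractions $\tau_t$ of some blocks $t$, with power at most one in each. For every label $J$ and every $k\in J$, it carries an amount $x_{k,J}$ of user $k$'s data with label $J$.

The codeword is *feasible* if some sequence of codes delivers $nx_{k,J}-o(n)$ nats with vanishing error probability. The encoder is arbitrary. User $k$ decodes from its outputs on the codeword's channel uses, its cache, and all the gains. It may also use any data that the codeword does not carry.

A *policy* operates over an arbitrary finite horizon of $B$ blocks. It sees all gains in advance and may be randomized. It chooses the size $a_k(s)\ge0$ of the request that user $k$ opens in block $s$. It also chooses finitely many feasible codewords, whose fractions sum to at most one in each block. Every uncached bit of every request is carried by exactly one codeword.

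- The policy has *delay* $D$ if the codewords serving a request opened in block $s$ lie in blocks $s,\dots,s+D-1$.
- It has *span* $L$ if each codeword uses at most $L$ blocks, not necessarily consecutive.
- A *scheduler* is a policy with span one.

The policies of [1] have $D=L=1$. The schemes proposed in [6], [7] have span one. Superposition, dirty-paper coding and any other joint cache-channel code within a block are allowed. When $B=D=L$, every code over $D$ blocks is allowed.

### B. Objectives

The rate of user $k$ is $R_k=B^{-1}\mathbb E\sum_sa_k(s)$. For $\alpha\ge0$ the utility is $K^{-1}\sum_kg_\alpha(R_k)$, where
$$g_\alpha(x)=\frac{x^{1-\alpha}-1}{1-\alpha}\quad(\alpha\neq1),\qquad g_1(x)=\log x.$$
We ask which rates and utilities can be reached at a given delay as $K\to\infty$.

## IV. Soft-Threshold Scheduling

Choose functions $\pi_k:\mathbb R_+\to[0,1]$ with $\mathbb E\pi_k(h_k)=m$. Given the gain vector $\boldsymbol h$, let $b_k$ be independent bits with means $\pi_k(h_k)$. The set $\{k:b_k=1\}$ then has law $p_m$, as the placement requires.

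A natural choice is the soft threshold
$$\pi_k(h)=\frac{(1+h)^\beta}{(1+h)^\beta+\lambda_k}.$$
It gives the baseline at $\beta=0$ and approaches a hard threshold as $\beta\to\infty$.

**Theorem 1.** *If $\log D\ge\sum_kI(h_k;b_k)+2K^{2/3}$, then a scheduler with decentralized placement and delay $D$ achieves*
$$R_k\ge\frac{\mathbb E[\pi_k(h_k)C(h_k)]}{1-m}-o(1)\quad\text{for all }k.$$
*The term $o(1)$ depends only on $K$, $m$ and $\bar\gamma$.*

The proof is a soft-covering argument [15], [16] in which the $D$ fading vectors act as the random codebook.

*Proof.* Take $B=D$ and open all requests in the first block. Let $J=\{k:b_k=1\}$ and $\ell_J(\boldsymbol h)=\mathbb P(J\mid\boldsymbol h)/p_m(J)$.

The variable $\log\ell_J(\boldsymbol h)$ is a sum of $K$ independent terms with means $I(h_k;b_k)$. Each term has variance at most $5$, because $x\log^2x\le4e^{-2}$ on $[0,1]$. With $\Theta=\sum_kI(h_k;b_k)+K^{2/3}$, Chebyshev's inequality gives $\mathbb P(\ell_J>e^\Theta)\le5K^{-1/3}$.

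Call a label *good* if $\mathbb P(\ell_J>e^\Theta\mid J)\le K^{-1/6}$, and *bad* otherwise. Bad labels have total $p_m$-mass at most $5K^{-1/6}$. Put $\zeta=5K^{-1/6}/m$. In block $t$, give each good label the fraction $(1-\zeta)\mathbb P(J\mid\boldsymbol h(t))$ and each bad label the fraction $p_m(J)/m$. These fractions sum to at most one.

Fix $J$ and $k\in J$, and let $c_k=\mathbb E[C(h_k)\mid b_k=1]$. By (3), user $k$ can receive at least $(1-\zeta)p_m(J)\sum_t\xi_t$ under label $J$, where the i.i.d. variables $\xi_t\ge0$ are as follows.

- For good $J$, $\xi_t=\ell_J\mathbf 1\{\ell_J\le e^\Theta\}C(h_k)$, evaluated at $\boldsymbol h(t)$. By (2) and Cauchy–Schwarz, $\mathbb E\xi_t\ge c_k-\sqrt{\bar\gamma/m}\,K^{-1/12}$.
- For bad $J$, $\xi_t=C(h_k(t))/m$, and $\mathbb E\xi_t\ge c_k$.

In both cases $\mathbb E\xi_t^2\le e^\Theta\bar\gamma/m^2$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
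$$\mathbb P\Big(\frac1D\sum_t\xi_t\le\mathbb E\xi_1-K^{-1/4}\Big)\le\exp\Big(-\frac{m^2De^{-\Theta}}{2\bar\gamma\sqrt K}\Big).$$
Since $De^{-\Theta}\ge\exp(K^{2/3})$, the union of these events over all pairs $(k,J)$ has probability $o(1)$.

Outside this union, every user $k$ receives a complete request of size $D\frac m{1-m}(c_k-o(1))^+$. On the union, open no requests. As $mc_k=\mathbb E[\pi_k(h_k)C(h_k)]$, the result follows. $\square$

The time fractions depend only on the current gains. Future gains are used only to cancel the requests on an event of vanishing probability.

## V. Delay and Fairness for a Large Number of Users

### A. Main results

**Theorem 2.** *Fix any uncoded placement. Let $A$ be a set of users whose gains are stochastically dominated by a variable $h$ with $\mathbb Eh\le\bar\gamma$. Put $\rho=\frac m{1-m}\mathbb EC(h)$.*

*(a) There is a constant $c=c(m,\bar\gamma)$ such that every scheduler with delay $D$ satisfies*
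$$\min_{k\in A}R_k\le\rho+c\sqrt{\frac{\log(2|A|D)}{|A|}}.$$

*(b) For each $\varepsilon>0$ there is $Q=Q(\varepsilon,m,\bar\gamma)$ such that every policy with delay $D$ and span $L$ satisfies $\min_{k\in A}R_k\le\rho+\varepsilon$ whenever $|A|\ge Q^L\log(2D)$.*

**Corollary 1.** *Let all gains have the same fixed, non-constant law. There are $c_1,c_2,\varepsilon_0>0$ with the following property. For fixed $\varepsilon\in(0,\varepsilon_0)$ and large $K$, the least delay at which a scheduler with some uncoded placement gives every user the rate $\rho+\varepsilon$ lies between $e^{c_1\varepsilon^2K}$ and $e^{c_2\varepsilon^2K}$.*

**Corollary 2.** *Let the gains be exponential, with means in a fixed interval $[\underline\gamma,\bar\gamma]\subset(0,\infty)$. Suppose that either $L$ is bounded and $\log D=o(K)$, or $L\le D=o(\log K)$. Then, for each $\alpha\in[0,\infty)$, the supremum of the utility over all uncoded placements and all policies with delay $D$ and span $L$ is*
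$$\frac1K\sum_kg_\alpha(\rho_k)+o(1).$$
*The baseline of Proposition 1 attains this value with delay one.*

To state the exact exponents, consider two bits with means $\mu$ and $q$ that both equal one with probability $a$. For $\mu q\le a\le\min(\mu,q)$, let $\Phi(\mu,q,a)$ be their mutual information. For other $a\in[0,1]$, use the value at the nearest endpoint of this interval. Then $\Phi$ is continuous on $[0,1]^3$ and nondecreasing in $a$.

*On-off fading* means that $h_k=\gamma$ with probability $q_k$ and $h_k=0$ otherwise, for a fixed $\gamma>0$.

**Theorem 3.**

*(a) Consider on-off fading with arbitrary $q_k$ and decentralized placement. Write $a_k=(1-m)R_k/C(\gamma)$. Every scheduler with delay $D$ satisfies $\sum_k(a_k-\min(m,q_k))^+=o(K)$ and*
$$\log D\ge\sum_k\Phi(m,q_k,a_k)-o(K).$$
*Conversely, any targets $a_k\le\min(m,q_k)$ are met, each up to $o(1)$, by a scheduler with $\log D\le\sum_k\Phi(m,q_k,a_k)+o(K)$.*

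*(b) Consider on-off fading with $q_k=q\in(0,1)$, and let $D=\lfloor e^{rK}\rfloor$ with $r\ge0$. The best value of $\min_kR_k$ over all uncoded placements and schedulers converges to*
$$\frac{C(\gamma)}{1-m}\,\max\{a\le\min(m,q):\Phi(m,q,a)\le r\}.$$

*(c) Let all gains have the same atomless law, and use decentralized placement. Put*
$$\rho^{\max}=\frac{\mathbb E[C(h)\mathbf 1\{h>y^\star\}]}{1-m},\qquad\text{where }\mathbb P(h>y^\star)=m.$$
*Let $D=\lfloor e^{rK}\rfloor$. If $r>H(m)$, the best value of $\min_kR_k$ over schedulers converges to $\rho^{\max}$. If $r<H(m)$, its upper limit is strictly smaller.*

### B. Proof element 1: splitting a codeword among labels

The first step assigns to each label a share of the information in an arbitrary codeword, at every possible channel gain.

**Proposition 2.** *Fix a feasible codeword on a set $I$ of blocks, and weights $w_J\ge0$. Put $x_J=\sum_{k\in J}x_{k,J}$. There are nondecreasing functions $G_J:\mathbb R_+^I\to[0,x_J]$ with $G_J(0)=0$ such that*
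$$\sum_J\big[G_J(\eta')-G_J(\eta)\big]\le\sum_{t\in I}\tau_t\big[C(\eta'_t)-C(\eta_t)\big]\quad\text{for }\eta\le\eta',\tag{4}$$
$$\sum_{J\ni k}w_Jx_{k,J}\le\sum_{J\ni k}w_J\,G_J\big((h_k(t))_{t\in I}\big)\quad\text{for each }k.\tag{5}$$

*Proof.* Fix the uncarried data and any encoder randomness at values for which the error probability is at most its average. Let $V_J$ be the carried data with label $J$. The $V_J$ are independent, and together they determine the input $X$.

Order the labels by nondecreasing weight. Let $Y_\eta$ be the output of a virtual receiver with gains $\eta$, and set
$$G^{(n)}_J(\eta)=\tfrac1nI(V_J;Y_\eta\mid V_{<J}).$$
For $\eta\le\eta'$ we may take $Y_\eta$ to be a degraded version of $Y_{\eta'}$. Hence $G_J^{(n)}$ is nondecreasing. It vanishes at $0$ and is at most $x_J$.

By the chain rule, the left side of (4) for $G^{(n)}$ equals $\frac1nI(X;Y_{\eta'}\mid Y_\eta)$. The channel is memoryless, so this is bounded by the normalized sum of the single-letter terms. A channel use in block $t$ with mean power $P$ contributes at most $C(\eta_t'P)-C(\eta_tP)$, which is the Gaussian wiretap bound [17]. This expression is concave and nondecreasing in $P$, so (4) holds for $G^{(n)}$. In particular the functions are uniformly Lipschitz, and we let $G_J$ be a subsequential limit.

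Now fix a user $k$ and a label $J_0$, and let $\mathcal A=\{J\ge J_0:k\in J\}$. The cache of user $k$ contains no data whose label omits $k$. The user can therefore decode its part of $V_{\mathcal A}$ from its output $Y$, from $V_{<J_0}$ and from the rest of $V_{\mathcal A}$. Fano's inequality gives
$$n\sum_{J\in\mathcal A}x_{k,J}-o(n)\le I(V_{\mathcal A};Y\mid V_{<J_0})\le\sum_{J\in\mathcal A}I(V_J;Y\mid V_{<J}).$$
The second inequality uses the chain rule and the fact that conditioning on further independent messages cannot reduce a term.

Multiply by the difference between $w_{J_0}$ and the preceding weight, taken as zero for the first label. Summing over $J_0$ gives (5). $\square$

These are closed conditions on a compact family of functions, so the $G_J$ can be chosen measurably in the policy's decisions. Taking $w_J=1$ gives the single-user bounds
$$(1-m)R_k\le\mathbb EC(h_k)\le\sqrt{\bar\gamma},\qquad(1-m)a_k(s)\le\sum_{t=s}^{s+D-1}C(h_k(t)).\tag{6}$$

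### C. Proof element 2: the label says little about the channel

Fix $\delta>0$ and define levels $y_i=e^{i\delta}-1$ for $i\ge0$, so that $C(y_i)=i\delta$. Let $\nu$ be a law on subsets of $[K]$, and $\kappa$ a number, such that
$$p(J\setminus\{k\})\le\kappa\,\nu(J)\quad\text{whenever }k\in J.$$
For a general placement, take $\kappa=K$ and let $\nu$ be the law of $T\cup\{k\}$ with $T\sim p$ and $k$ uniform. For decentralized placement, take $\nu=p_m$ and $\kappa=1/m$.

**Proposition 3.** *Fix a scheduler with delay $D$, and weights $w_J\ge0$. Put $\Lambda=\log(1+\kappa\sum_kR_k/\delta)$. There are random sets $J_0,J_1,\dots$, jointly distributed with a gain vector $\boldsymbol h$ that has the fading law, such that for all $k$ and $i$,*
$$R_k\sum_{T\not\ni k}p(T)\,w_{T\cup\{k\}}\le\delta\sum_{i\ge0}\mathbb E\big[w_{J_i}\mathbf 1\{k\in J_i,\ h_k>y_i\}\big],\tag{7}$$
$$\sum_kI(J_i;h_k)\le\log D+\Lambda,\qquad \mathrm{KL}(P_{J_i}\|\nu)\le\Lambda.\tag{8}$$

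*Proof.* Choose $t$ uniformly in $[B]$ and put $\boldsymbol h=\boldsymbol h(t)$. Let $\mathcal F$ consist of $t$, all gains and all decisions of the scheduler. Write $G_J$ and $x_J$ for the sums of these quantities over the codewords of block $t$, and set
$$\lambda_i(J)=\frac{G_J(y_{i+1})-G_J(y_i)}{\delta}\le\frac{x_J}{\delta}.$$
By (4), $\lambda_i$ has total mass at most one. Complete it to a probability law by adding a multiple of $\nu$, and draw $J_i$ from that law given $\mathcal F$.

By monotonicity, $G_J(h_k)\le\delta\sum_i\lambda_i(J)\mathbf 1\{h_k>y_i\}$. The mean amount of user $k$'s data with label $J$ sent in block $t$ is $R_k\,p(J\setminus\{k\})$. Taking expectations in (5) therefore gives (7).

Let $Z$ be the total size of the requests opened in blocks $t-D+1,\dots,t$. Then $\mathbb EZ\le D\sum_kR_k$ and $x_J\le\kappa\nu(J)Z$, so
$$\mathbb P(J_i=J\mid\mathcal F)\le\nu(J)\,(1+\kappa Z/\delta).\tag{9}$$
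Independence of the gains and Jensen's inequality give
$$\sum_kI(J_i;h_k)\le I(J_i;\boldsymbol h)\le I(J_i;\mathcal F)\le\mathbb E\log(1+\kappa Z/\delta)\le\log D+\Lambda.$$

Finally, $\mathbb Ex_J\le\kappa\nu(J)\sum_kR_k$. Hence $\mathbb P(J_i=J)\le e^\Lambda\nu(J)$, which proves the second bound in (8). $\square$

The delay enters (8) only through $\mathbb EZ$. Theorem 2(a) and the converse in Theorem 3(a) therefore also hold when $D$ is the mean delay of a request, weighted by size. By (6), $\Lambda=O(\log 2K)$ when $\delta$ is fixed or $\delta=1/K$.

### D. Proof element 3: removing the dependence on the placement

**Proposition 4.** *Let $w_J=1/\max\{|J|,\,m^2(K+1)\}$. For every uncoded placement,*
$$\sum_k\sum_{T\not\ni k}p(T)\,w_{T\cup\{k\}}\ge\frac{1-m}{m+1/K}.$$

*Proof.* Let $T\sim p$ and $\mu=(|T|+1)/(K+1)$. The left side equals $\mathbb E[(1-\mu)/\max(\mu,m^2)]$. Put $u=(mK+1)/(K+1)$, so that $u\ge m$ and $\mathbb E\mu\le u$. Then
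$$\frac{1-\mu}{\max(\mu,m^2)}\ge\frac{1-\mu}{\max(\mu,u^2)}\ge\frac{2u-u^2-\mu}{u^2}.$$
The last step reduces to $(u-\mu)^2\ge0$ when $\mu\ge u^2$, and to $(1-u)^2\ge0$ otherwise. The expectation is thus at least $(1-u)/u$, which is the stated bound. $\square$

### E. Putting it all together

*Proof of Theorem 2(a).* Discard the requests of users outside $A$, and treat their gains as part of the policy's randomness. Couple the remaining gains with independent copies of $h$ that dominate them. Every codeword stays feasible when gains increase. We may thus assume that $A=[K]$ and that all gains have the law of $h$.

Use $\delta=1/K$ and the weights of Proposition 4. Put
$$q_i=\mathbb P(h>y_i),\qquad \theta_{k,i}=\mathbb P(h_k>y_i\mid J_i).$$
Since $w_J|J|\le1$ and $w_J\le1/(m^2K)$, summing (7) over $k$ gives
$$\frac{1-m}{m+1/K}\min_kR_k\le\delta\sum_i\Big[q_i+\frac1{m^2K}\sum_k\mathbb E(\theta_{k,i}-q_i)^+\Big].\tag{10}$$

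For $\theta\ge q$ we have $d(\theta\|q)\ge(\theta-q)^2/(2\theta)$. Also $\mathbb E\theta_{k,i}=q_i$ and $\mathbb E\,d(\theta_{k,i}\|q_i)\le I(J_i;h_k)$. Two applications of Cauchy–Schwarz, together with (8), give
$$\sum_k\mathbb E(\theta_{k,i}-q_i)^+\le\sum_k\sqrt{2q_i\,I(J_i;h_k)}\le\sqrt{2q_iK(\log D+\Lambda)}.$$

Comparing sums with integrals and using (2),
$$\delta\sum_iq_i\le\delta+\mathbb EC(h),\qquad\delta\sum_i\sqrt{q_i}\le\delta+\pi\sqrt{\bar\gamma}.$$
The right side of (10) is therefore at most $\mathbb EC(h)+O(\sqrt{\log(2KD)/K})$. This proves (a). Part (b) is proved in Appendix A. $\square$

*Proof of Corollary 1.* The lower bound follows from Theorem 2(a). For the upper bound, choose $y$ with $q=\mathbb P(h>y)\in(0,1)$. Apply Theorem 1 with
$$\pi_k(h)=m+\theta\,(\mathbf 1\{h>y\}-q),\qquad 0<\theta\le\min(m,1-m).$$
Then $I(h_k;b_k)\le\theta^2/(m(1-m))$. The limiting gain over $\rho$ is $\theta\,\mathrm{Cov}(\mathbf 1\{h>y\},C(h))/(1-m)$, and the covariance is positive. Choose $\theta$ so that this gain equals $2\varepsilon$. $\square$

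*Proof of Corollary 2.* Under either hypothesis, $Q^L\log(2D)=o(K)$ for every fixed $Q$. Split $[\underline\gamma,\bar\gamma]$ into finitely many intervals, on each of which the baseline rate varies by at most $\varepsilon$.

In each interval, apply Theorem 2(b) to the users with $R_k>\rho_k+2\varepsilon$, taking the dominating law from the right endpoint. It shows that there are $o(K)$ such users. Rates are bounded by (6) and $\varepsilon$ is arbitrary, so $\sum_k(R_k-\rho_k)^+=o(K)$.

By concavity, $g_\alpha(R_k)\le g_\alpha(\rho_k)+\rho_k^{-\alpha}(R_k-\rho_k)^+$. The $\rho_k$ are bounded away from zero, so the result follows. $\square$

*Proof of Theorem 3(a).* Apply Proposition 3 with $w_J=1$, $\nu=p_m$ and $\delta=C(\gamma)$. Only $i=0$ contributes to (7). With $m_k=\mathbb P(k\in J_0)$, we get
$$a_k\le\mathbb P(k\in J_0,\ h_k>0)\le\min(m_k,q_k).$$
Since $p_m$ is a product law, (8) gives $\sum_kd(m_k\|m)\le\Lambda$. Pinsker's inequality then yields
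$$\sum_k|m_k-m|=O(\sqrt{K\log 2K}).\tag{11}$$
This proves the first claim.

By data processing and (8), $\sum_k\Phi(m_k,q_k,a_k)\le\log D+\Lambda$. By (11) and uniform continuity, replacing each $m_k$ by $m$ changes this sum by $o(K)$. This proves the second claim.

For achievability, apply Theorem 1 to bits with $\mathbb P(b_k=1,\ h_k>0)=\max(a_k,mq_k)$. $\square$

*Proof of Theorem 3(b).* Define
$$a^\star(\mu)=\max\{a\le\min(\mu,q):\Phi(\mu,q,a)\le r\}.$$
This is the largest value of $\mathbb P(b=1,h>0)$ over bits $b$ with mean $\mu$ and $I(h;b)\le r$. Mutual information is convex in the channel, so $a^\star$ is jointly concave in $(\mu,r)$. Since $\mu q\le a^\star(\mu)\le\min(\mu,q)$, it is also nondecreasing and $1$-Lipschitz in $\mu$. Achievability follows from Theorem 1 and continuity in $r>0$, and from Proposition 1 when $r=0$.

For the converse, fix $\varepsilon>0$. Apply Proposition 3 with $\delta=C(\gamma)$, $\kappa=K$ and
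$$w_J=\frac1{K\,(a^\star(|J|/K)+\varepsilon)}.$$
Let $S=\{k:h_k>0\}$. The requests counted in $Z$ are served within a window of $2D$ blocks, so $Z\le2DK\,C(\gamma)/(1-m)$. By (9), the law of $(J_0,S)$ is at most $O(K^2e^{rK})$ times $\nu\otimes P_S$.

By compactness, there is $\eta>0$ such that $\Phi(\mu,q',a)\ge r+\eta$ whenever $|q'-q|\le\eta$ and $a^\star(\mu)+\varepsilon\le a\le\min(\mu,q')$. A fixed set of size $\mu K$ meets a uniform set of size $q'K$ in exactly $aK$ elements with probability at most $(K+1)e^{-K\Phi(\mu,q',a)}$. Hence
$$\mathbb P\big(w_{J_0}|J_0\cap S|>1\big)\le\mathbb P\big(\big||S|/K-q\big|>\eta\big)+O(K^4e^{-\eta K})=o(1).$$

We always have $w_{J_0}|J_0\cap S|\le1/\varepsilon$. Summing (7) over $k$ thus gives, for large $K$,
$$\min_kR_k\cdot\mathbb E\,\frac{1-\mu}{a^\star(\mu)+2\varepsilon}\le C(\gamma)+o(1),\qquad \mu=|T|/K,\quad T\sim p.$$
The function under the expectation is a product of two nonnegative, convex, nonincreasing functions, so it is convex and nonincreasing. As $\mathbb E\mu\le m$, the expectation is at least $(1-m)/(a^\star(m)+2\varepsilon)$. Now let $\varepsilon\to0$. $\square$

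*Proof of Theorem 3(c).* Theorem 1 with $\pi_k(h)=\mathbf 1\{h>y^\star\}$ achieves $\rho^{\max}-o(1)$ when $r>H(m)$.

For the converse, use $w_J=1$, $\nu=p_m$ and $\delta=1/K$, and put $q_i=\mathbb P(h>y_i)$. Let $\bar m_i$ and $\bar a_i$ be the averages over $k$ of $\mathbb P(k\in J_i)$ and $\mathbb P(k\in J_i,h_k>y_i)$. As in (11), $\bar m_i\to m$ uniformly in $i$. By (7),
$$(1-m)\min_kR_k\le\delta\sum_i\bar a_i\le\delta\sum_i\min(\bar m_i,q_i)\longrightarrow\int_0^\infty\frac{\min(m,\mathbb P(h>x))}{1+x}\,dx.$$
The integral equals $(1-m)\rho^{\max}$.

Now let $r<H(m)=\Phi(m,m,m)$. Convexity of mutual information and (8) give $\Phi(\bar m_i,q_i,\bar a_i)\le r+o(1)$. By continuity there is $\eta>0$ such that, for large $K$,
$$|q_i-m|\le\eta\quad\Longrightarrow\quad\bar a_i\le\min(\bar m_i,q_i)-\eta.$$
Because the law is atomless, the number of such indices $i$ is at least a positive constant times $1/\delta$. The upper bound therefore drops by a positive constant. $\square$

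## VI. Coding Across Blocks

One may ask whether Theorem 2(a) holds for codes of every span. It does not.

**Theorem 4.** *Let $m$ be rational, and consider on-off fading with $q_k=1/2$ and decentralized placement. There is $c>0$ such that, for large $K$, a policy with $B=D=L=\lceil\log^7K\rceil$ gives every user the rate $\rho+c(\log K)^{-5/2}$. Any scheduler that does the same, under any uncoded placement, has delay $\exp(\Omega(K/\log^5K))$.*

The second statement follows from Theorem 2(a). The code is constructed in Appendix B. It needs the states of all $D$ blocks before transmission, as when the blocks are parallel subcarriers.

The idea is to make the data with label $J$ occupy fewer dimensions at users outside $J$ than at users in $J$. The signal can then be compressed.

## VII. Numerical Examples

Take on-off fading with $m=q=0.1$. Theorem 3 gives the following limiting exponents for schedulers.

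| Common rate | $\rho$ | $2\rho$ | $5\rho$ | $10\rho$ (maximum) |
|---|---|---|---|---|
| $K^{-1}\log D$ | $0$ | $0.0051$ | $0.0627$ | $0.3251$ |

For identical Rayleigh users at vanishing SNR, the best threshold rate (1), the baseline rate $\rho$ and the rate $\rho^{\max}$ are in the ratio
$$e^{-1}\;:\;1\;:\;1+\log(1/m).$$
For $m=0.1$ this is $0.37:1:3.30$. The first improvement needs per-user rate adaptation and no extra delay. Under decentralized placement, the second costs a scheduler the delay exponent $0.3251$.

## VIII. Conclusion

With uncoded placement, a scheduler can add multiuser diversity to the coded caching gain only at a delay exponential in the number of users. For on-off fading, the exponent is the mutual information needed to align cache patterns with channel patterns. At subexponential delay, the fairness problem of [1] is solved for every finite $\alpha$ by serving all groups in turn, each user at its own rate.

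Two questions remain open. For Rayleigh fading, we have not found the exact exponent at rates strictly between $\rho$ and $\rho^{\max}$. We also do not know whether codes with unbounded span can obtain a constant gain at subexponential delay, outside the range excluded by Theorem 2(b).

## Appendix

### A. Proof of Theorem 2(b)

As in part (a), assume that $A=[K]$ and that all gains have the law of $h$. Use the weights of Proposition 4. Fix $\delta,\theta>0$ and an integer $M\ge1$.

**Types.** Round each gain $h$ to $\hat h$, the least of $y_0,\dots,y_M$ that is at least $\min(h,y_M)$. Then $\mathbb EC(\hat h)\le\mathbb EC(h)+\delta$.

For a set $I$ of at most $L$ blocks, the *type* of user $k$ is $(\hat h_k(t))_{t\in I}$. There are at most $N=(M+1)^L$ types. Let $P(\eta)$ be the probability of type $\eta$, and let $N_J(\eta)$ be the number of users in $J$ with that type.

Call $J$ *typical for $I$* if $N_J(\eta)\le|J|P(\eta)+\theta K/N$ for all $\eta$. For fixed $J$ and $I$, Hoeffding's inequality shows that this fails with probability at most $Ne^{-2\theta^2K/N^2}$.

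**One codeword.** Consider a codeword on $I$. Sum (5) over $k$, and apply (4) between $\hat h_k$ and $\max(\hat h_k,h_k)$. This gives
$$\sum_k\sum_{J\ni k}w_Jx_{k,J}\le\sum_{J,\eta}w_JN_J(\eta)G_J(\eta)+\frac1{m^2K}\sum_{k,t}\tau_t\big(C(h_k(t))-M\delta\big)^+.$$

For typical $J$ we have $w_JN_J(\eta)\le P(\eta)+\theta/(m^2N)$. By (4), the typical labels together contribute at most
$$\sum_t\tau_t\big(\mathbb EC(h)+\delta+\theta M\delta/m^2\big)$$
to the first sum. An atypical label contributes at most $w_J|J|x_J\le x_J$.

**Atypical data.** Let $\varphi_k(s)$ be the $p$-mass of those $T\not\ni k$ for which $T\cup\{k\}$ is atypical for some set of at most $L$ blocks among $s,\dots,s+D-1$. There are at most $D^L$ such nonempty sets, so
$$\mathbb E\varphi_k(s)^2\le\mathbb E\varphi_k(s)\le D^LNe^{-2\theta^2K/N^2}.$$
The total amount of data carried under atypical labels is at most $\sum_{k,s}a_k(s)\varphi_k(s)$. By (2) and (6), $\mathbb Ea_k(s)^2\le D^2\bar\gamma/(1-m)^2$.

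**Conclusion.** Sum over codewords, take expectations and divide by $B$. Use Proposition 4, Cauchy–Schwarz and the bound $\mathbb E(C(h)-M\delta)^+\le\bar\gamma/(M\delta)$. The result is
$$\frac{1-m}{m+1/K}\min_kR_k\le\mathbb EC(h)+\delta+\frac{\bar\gamma}{m^2M\delta}+\frac{\theta M\delta}{m^2}+\frac{KD\sqrt{\bar\gamma D^LN}}{1-m}\,e^{-\theta^2K/N^2}.$$
Choose $\delta$, then $M$, then $\theta$, to make the first three error terms small.

If $Q\ge(M+1)^4$ and $K\ge Q^L\log(2D)$, then $N^2\le Q^{L/2}\le\sqrt{2K}$. Hence
$$K/N^2\ge\max\big\{\sqrt{K/2},\ Q^{L/2}\log(2D)\big\}.$$
The logarithm of the factor multiplying the exponential is $O(\log K+L\log 2D)$. The last error term and $1/K$ therefore tend to zero as $Q\to\infty$, uniformly in $K$, $D$ and $L$. $\square$

### B. Proof of Theorem 4

Notation introduced here is local to this appendix. We work over a large finite field $\mathbb F$.

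The first step adapts the idea of amortizing over all Boolean functions [18], [19]. It also uses threshold sharing to stand in for absent parties, as in [20]. We need the ranks of the resulting maps, so we give the construction in full.

**Proposition 5.** *Let $d=2\ell\ge4$ and $|\mathbb F|>d$. There are an integer $N$ and a function $b$ with the following property. For every $f:\{0,1\}^d\to\{0,1\}$, there are $d$ linear maps, called shares, on a space of dimension $d^2N$. For each $x\in\{0,1\}^d$, the shares with $x_i=1$ have joint rank*
$$N\Big[b(|x|)+\tfrac14f(x)\mathbf 1\{|x|=\ell\}+e_f(x)\Big],\qquad|e_f(x)|\le2^{1-\ell}.$$

*Proof.* Let $\Omega$ be the set of triples $(\phi,\beta,\beta')$ with $\phi:\mathbb F_2^d\to\mathbb F_2$ and $\beta,\beta'\in\mathbb F_2$. Put $N=|\Omega|$. Define the following permutations of $\Omega$, viewed also as matrices acting on $\mathbb F^\Omega$:

- $\sigma_i$ translates the argument of $\phi$ by the $i$th unit vector;
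- $P$ adds $\phi(0)$ to $\beta$;
- $P_f$ adds $f$ to $\phi$ and $1$ to $\beta'$.

Take free vectors $u_1,\dots,u_d,v_1,\dots,v_d\in\mathbb F^\Omega$, and put $u_0=P_fv_d$ and $v_0=Pu_d$. For $z\in\{0,1\}$ let
$$\mu_i(z)=(u_i-\sigma_i^zu_{i-1},\ v_i-\sigma_i^zv_{i-1}).$$
Write $\sigma^x=\prod_i\sigma_i^{x_i}$. The kernel of $(\mu_i(x_i))_{i\le d}$ is isomorphic to the fixed space of the permutation
$$P_f\sigma^xP\sigma^x:(\phi,\beta,\beta')\mapsto(\phi+f,\ \beta+\phi(x),\ \beta'+1).$$
The square of this permutation adds $f(x)$ to $\beta$. All its cycles therefore have length $2$ if $f(x)=0$, and length $4$ if $f(x)=1$. The kernel has dimension $N/2-f(x)N/4$.

For each $j$, take a polynomial $U_j$ of degree less than $\ell$ with coefficients in $\mathbb F^{2N}$. Its constant term is $\mu_j(0)$, and its other coefficients are free. The total number of free variables is $2d\ell N=d^2N$.

Fix distinct nonzero $\alpha_1,\dots,\alpha_d\in\mathbb F$. Share $i$ consists of $\mu_i(1)$ and the values $U_j(\alpha_i)$ for all $j\ne i$. There are three cases.

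- *Case $|x|=\ell$.* If $x_j=0$, the shares determine all of $U_j$. If $x_j=1$, they contain $\ell-1$ values of $U_j$, which are linearly independent of $(u,v)$. The rank is thus $2N(\ell-1)d$ plus the rank of $(\mu_i(x_i))_i$. This equals $d^2N-N/2+f(x)N/4$.
- *Case $|x|<\ell$.* All polynomial values are linearly independent of each other and of $(u,v)$. The $\mu_i(1)$ with $x_i=1$ are also independent, because a missing index breaks the cycle of equations into paths. The rank is $2Nd|x|$.
- *Case $|x|>\ell$.* The shares determine every $U_j$, and hence every $\mu_j(0)$. A kernel vector is then determined by $u_0$, which must be invariant under all $\sigma_i$ with $x_i=1$. A nontrivial translation fixes a fraction $2^{-2^{d-1}}$ of $\Omega$. By Burnside's lemma, the kernel has dimension at most $N(2^{-\ell}+2^{-2^{d-1}})\le2^{1-\ell}N$. $\square$

**The fading pattern.** Let $d$ be the least even integer with $d\ge3\log_2K$. Let $E_k$ be the set of blocks in which user $k$ is on. Call an ordered $d$-tuple of distinct blocks *separating* if the $K$ users have distinct on-off patterns on it. A fixed tuple fails to separate with probability at most $K^22^{-d}\le1/K$.

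Put $\zeta=2\sqrt{(\log K)/D}=O(\log^{-3}K)$. By the inequalities of Hoeffding and Markov, both of the following hold with probability $1-O(K^{-1/2})$:

- $\big||E_k|-D/2\big|\le\zeta D/2$ for every $k$;
- all but a fraction $K^{-1/2}$ of the tuples are separating.

If either fails, open no requests. Otherwise, let $\theta_k$ be the fraction of tuples that are separating and meet $E_k$ in exactly $\ell$ blocks. Then, for an absolute constant $c'>0$ and large $K$,
$$\theta_k\ge\binom d\ell\Big(\frac{1-\zeta}2-\frac dD\Big)^d-K^{-1/2}\ge\frac{c'}{\sqrt d}.$$

**The shares.** Use $M$ copies of the construction in Proposition 5. Each copy has a tuple of blocks, a set $J\subseteq[K]$ and a function $f$. Its $i$th share is assigned to the $i$th block of its tuple. The proportions of the copies follow this law:

1. The tuple is uniform, and $J\sim p_m$ is independent of it.
2. The values of $f$ are i.i.d. Bernoulli$(m)$.
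3. If the tuple is separating, the value of $f$ at the pattern of each user $k$ is replaced by $\mathbf 1\{k\in J\}$.

Since $m$ is rational, a suitable $M$ realizes these proportions exactly. We measure all dimensions in units of $MN$.

After averaging over $J$, the values of $f$ are i.i.d. Bernoulli$(m)$ for every tuple. Treat the inputs of all copies as free variables. The rank of the shares assigned to a set $E$ of blocks then depends only on $|E|$, and we call it $\Psi(|E|)$. Rank is submodular, so $\Psi$ is concave and nondecreasing, with $\Psi(0)=0$ and $\Psi\le d^2$.

Let $s=\lceil(1-\zeta)D/2\rceil$, so that $s\le|E_k|$ for all $k$. For $k\in J$, Proposition 5 shows that the shares in $E_k$ of the copies with set $J$ have rank at least
$$p_m(J)\Big[\Psi(|E_k|)+\frac{(1-m)\theta_k}4-2^{2-\ell}\Big]\ge p_m(J)\Big[\Psi(s)+\frac{c''}{\sqrt d}\Big],\tag{12}$$
where $c''>0$ depends only on $m$.

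**Compression.** Put $\lambda=\Psi(s)/s$, and enlarge $M$ so that $\lambda MN$ is an integer. In each block, send $\lambda MN$ uniformly random linear combinations of the shares assigned to it. We claim that user $k$ can recover all shares in $E_k$.

The possible vectors of these shares form a linear space. Those supported on a subset $E\subseteq E_k$ form a subspace of dimension
$$\Psi(|E_k|)-\Psi(|E_k|-|E|)\le|E|\,\frac{\Psi(|E_k|)}{|E_k|}\le\lambda|E|,$$
by concavity. A vector whose support is exactly $E$ is mapped to zero with probability $|\mathbb F|^{-\lambda|E|MN}$. A union bound over lines and supports shows that the compression fails to be injective for user $k$ with probability at most $2^D/(|\mathbb F|-1)$.

**Decoding.** Let the inputs of the copies with set $J$ be a uniformly random linear function of the data with label $J$. A user $k\in J$ recovers its shares and subtracts the contribution of the data that it caches. If its own piece has size at most (12), the remaining map is injective except with probability at most $1/(|\mathbb F|-1)$. For a large enough field, some choice of all the random maps works for every user and label.

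**The rate.** Each block conveys $C(\gamma)$ units of data to all users that are on. By repeating the code, we let the $\lambda$ units of dimension sent in a block fill this capacity. By (12) and the identity used in Proposition 1, every user obtains the rate
$$\frac m{1-m}\,C(\gamma)\,\frac{\Psi(s)+c''/\sqrt d}{\lambda D}\ \ge\ \rho\,(1-\zeta)\big(1+c''d^{-5/2}\big).$$
The excluded fading patterns cost a further factor $1-O(K^{-1/2})$. Since $d=\Theta(\log K)$ and $\zeta=O(\log^{-3}K)$, the rate is at least $\rho+c(\log K)^{-5/2}$ for large $K$. $\square$
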